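# A SHARP THRESHOLD FOR ISOLATED PIXELS IN TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total Variation (TV) denoising leaves isolated pixels in pure noise. Louchet and Moisan observed that this artifact was absent from their experiments with the posterior expectation (TV-LSE). In this paper, we determine how far this observation extends to large images. We first prove that the usual isotropic forward-difference TV satisfies $TV(u)\ge(2+\sqrt2)\|u\|_2$ on $\ell^2(\mathbb Z^2)$, and that single pixels are the only extremal images. We then consider an $n\times n$ Gaussian white noise with standard deviation $\tau$. We let $n\to\infty$, with a posterior spread $\sigma$ negligible compared to the regularization weight $\lambda$. Away from the image border and up to errors $o(\lambda)$, the TV-LSE output is flat above the threshold $\lambda_c=4\tau\sqrt{\log n}/(2+\sqrt2)$, and consists of isolated pixels in a range just below it. The Maximum A Posteriori estimate has the same threshold, so posterior averaging brings no first-order improvement in this regime.

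## 1. INTRODUCTION

The denoising model of Rudin, Osher and Fatemi [13] selects the mode of a posterior distribution (TV-MAP). In [7], Louchet and Moisan proposed to select its mean (TV-LSE), a filter that they studied further in [8]. They reported two benefits. The first, which they proved, is the absence of staircasing. The second is experimental: TV-MAP turns pure noise into an image dotted with *isolated pixels*, and TV-LSE does not. They relate this to the principle that a denoiser should not create structures in noise.

The structures that come out of noise most easily are those with the smallest ratio $TV(u)/\|u\|_2$. This link between TV denoising and the Sobolev inequality goes back to Meyer [10]. In the continuous plane, the smallest ratio is $2\sqrt\pi\simeq3.545$, attained by discs. For the anisotropic discrete TV it is $4$, attained by squares of every size. The isotropic discrete TV used in [7] has no co-area formula, so the problem does not reduce to sets (see [2] for its geometric defects). The classical row-and-column argument, used for instance in [12], gives the lower bound $2\sqrt2\simeq2.828$ on $\mathbb Z^2$. To our knowledge, the optimal constant was not known.

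The available statistical results do not locate the threshold either. The bounds of [3, 4] for posterior means, and those of [5] for TV-MAP, are quadratic averages, which do not see a few pixels. The closest pixelwise result is due to Zhang [14]. It concerns anisotropic TV-MAP, with $\lambda$ at least of order $\tau(\log n)^{3/4}$.

In Section 2, we recall the two filters and a property that they share. In Section 3, we prove that the optimal constant is $2+\sqrt2\simeq3.414$, and that single pixels are stable minimizers. In Section 4, we deduce the exponential rate at which structures appear in noise, and the threshold $\lambda_c$. These last results are asymptotic, concern pixels far from the border, and assume $\sigma=o(\lambda)$.

## 2. THE TV-MAP AND TV-LSE FILTERS

Let $\Omega$ be a square of $\mathbb Z^2$, or $\mathbb Z^2$ itself. For $u:\Omega\to\mathbb R$, set

$$Du(x)=\begin{pmatrix}u(x+e_1)-u(x)\\ u(x+e_2)-u(x)\end{pmatrix},\qquad TV(u)=\sum_{x\in\Omega}|Du(x)|,$$

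where $|\cdot|$ is the Euclidean norm and differences that leave $\Omega$ are zero. We write $\|\cdot\|$ for the $\ell^2$ norm, $\operatorname{div}=-D^T$, and

$$S=2+\sqrt2 .$$

Given $u_0$ on a finite $\Omega$, let $E_\lambda(u)=\|u-u_0\|^2+\lambda TV(u)$. For $\sigma>0$, the TV-LSE image $\hat u$ is the mean of the density proportional to $\exp(-E_\lambda/2\sigma^2)$. For $\sigma=0$, $\hat u$ denotes the minimizer of $E_\lambda$, that is, the TV-MAP image.

**Lemma 1** *For all $\sigma\ge0$, there is a vector field $\zeta$ such that, at every pixel,*

$$\hat u=u_0+\tfrac\lambda2\operatorname{div}\zeta,\qquad|\zeta|\le1,\qquad|D\hat u|-\zeta\cdot D\hat u\le2\sigma .$$

*In particular, $|\hat u-u_0|\le S\lambda/2$.*

Proof — For $\sigma=0$ this is the optimality condition. Otherwise, let $U$ follow the posterior law. Put $Z=DU/|DU|$ (with $0/0=0$) and $\zeta=\mathbb EZ$. The gradient of the density has integral zero, which gives the first identity.

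A density that is the product of a log-concave function and a Gaussian with covariance $\sigma^2I$ has covariance at most $\sigma^2I$ [1]. Hence

$$|D\hat u|-\zeta\cdot D\hat u\le\mathbb E\,[Z\cdot D(U-\hat u)]\le\mathbb E|D(U-\hat u)|\le2\sigma .$$

Last, $\operatorname{div}\zeta(x)=(\zeta_1+\zeta_2)(x)-\zeta_1(x-e_1)-\zeta_2(x-e_2)$ is at most $S$ in absolute value. □

## 3. A SHARP SOBOLEV INEQUALITY FOR THE DISCRETE TV

### 3.1 Principle

For $u\in\ell^2(\mathbb Z^2)$, let $R(u)$ be the norm of $u$ after one pixel of largest absolute value has been set to zero.

**Theorem 1** *There is an absolute constant $c>0$ such that, for all $u\in\ell^2(\mathbb Z^2)$,*

$$TV(u)\ge(2+\sqrt2)\,\|u\|+c\,R(u). \tag{1}$$

*In particular, $TV(u)=(2+\sqrt2)\|u\|$ if and only if $u$ has at most one nonzero pixel.*

A single pixel clearly gives equality. Replacing $u$ by $(|u|-\varepsilon)_+$ does not increase $TV$, so we may assume that $u$ is nonnegative, nonzero and finitely supported.

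We cut $u$ into the diagonals $x_1+x_2=k$. Let $m_k$, $M_k$ and $N_k$ be the sum, the maximum and the sum of squares of $u$ on diagonal $k$. Thus $N_k\le M_km_k$. We set $M_*=\max u$.

A *site of strip $k$* is a pixel $x$ of diagonal $k-1$. We write $y=u(x)$, and we call $\alpha\le\beta$ the two values $u(x+e_1)$, $u(x+e_2)$, which lie on diagonal $k$. We put

$$a=\frac{\alpha+\beta}2,\qquad d=\frac{\beta-\alpha}2,\qquad p=a-y,\qquad g=(d,p).$$

Then $|Du(x)|=\sqrt2\,|g|$. Summing over strip $k$ gives

$$\sum y=m_{k-1},\quad\sum a=m_k,\quad\sum(a^2+d^2)=N_k,\quad\sum d\ge M_k. \tag{2}$$

The last inequality holds because each level in $(0,M_k)$ belongs to at least two intervals $[\alpha,\beta]$.

Let $L_k$ be the sum of $|g|$ over strip $k$, and let $L=\sum_kL_k=TV(u)/\sqrt2$. We have to compare $L$ with $K\|u\|$, where $K=1+\sqrt2$.

Placed end to end, the vectors $g$ form a path of length $L$. The area under it is close to $\|u\|^2$ for smooth images, but only $\|u\|^2/2$ for a single pixel. We first treat images with a dominant pixel directly. For the others, we show that area is lost only along steep descents and is gained elsewhere, and we prove an isoperimetric inequality that accounts for both effects.

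Two classical ideas are used. One is to sort gradient vectors into a convex curve (see [9]). The other is the transport proof of isoperimetry, due to Knothe and Gromov [6, 11].

### 3.2 Images with a dominant pixel

**Lemma 2** *Inequality (1) holds, for some absolute $c>0$, when $M_*\ge0.71\|u\|$.*

Proof — We have

$$L_k\ge\sqrt{M_k^2+(m_k-m_{k-1})^2}\qquad\text{and}\qquad L_k\ge M_{k-1}. \tag{3}$$

The first bound follows from (2). For the second, take a site where $y=M_{k-1}$. The values of $d$ at the other sites add up to at least $\beta-d=a$, so that $L_k\ge|p|+a\ge y$.

Assume that $M_*=M_0=1$. Then $R=R(u)\le0.992$. Put $l=m_0-1$, and let $R_-$ and $R_+$ be the norms of $u$ on the diagonals $k<0$ and $k>0$. We can write $R^2=R_-^2+R'^2$ with $0\le R'\le\sqrt{l^2+R_+^2}$.

By (3), $\sum_{k\ge2}L_k$ is at least $\sum_{k\ge1}M_k$ and at least $\max_{k\ge1}m_k$. It is therefore at least $R_+$. Since also $L_1\ge1$ and $\sum_{k\ge1}L_k\ge m_0$, we get

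$$\sum_{k\ge1}L_k\ge1+\max(l,R_+). \tag{4}$$

Now let $X=\sum_{k<0}M_k$ and $H=\max_{k<0}m_k$, so that $XH\ge R_-^2$. By (3),

$$\sum_{k<0}L_k\ge\sqrt{X^2+H^2}\ge\sqrt2\,R_-,\qquad L_0\ge\max\Big(1,\frac{2+l-H}{\sqrt2}\Big).$$

Moreover,

$$\sqrt{X^2+H^2}-\frac H{\sqrt2}\ge\frac5{13}X+\Big(\frac{12}{13}-\frac1{\sqrt2}\Big)H\ge0.57R_- .$$

We add (4), and use $\sqrt{s^2+t^2}\le s+(\sqrt2-1)t$ for $s\ge t\ge0$. This gives

$$L\ge K+0.57R_-+R'\qquad\text{and}\qquad L\ge2+\sqrt2\,(R_-+R'/2).$$

If $R_-\le R'$, it follows that $L\ge K+R$. Otherwise, $L\ge K+0.57R$ and $L\ge2+\sqrt2R$.

Subtracting $K\sqrt{1+R^2}$ from these three bounds gives three concave functions of $R$. The first vanishes at $0$ and is positive at $0.992$. The second vanishes at $0$ and is positive at $0.49$. The third is positive at $0.49$ and at $0.992$. In both cases, $L-K\|u\|$ is thus at least a fixed positive multiple of $R$. □

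### 3.3 The area of one strip

In each strip with $M_{k-1}>M_k$, we first modify the numbers $y$, leaving $\alpha$ and $\beta$ unchanged. We lower those above $M_k$ (not below $M_k$) and raise those below $\alpha$ (not above $\alpha$). We do both by the same total amount $\mu_k$, until one of the two kinds is exhausted. In the other strips, $\mu_k=0$.

This preserves (2). The modified sites satisfy $|p|\ge d$ throughout, so $\sum|g|$ decreases by at least $\sqrt2\mu_k$. The sum $\sum y^2$ decreases by at most $2M_*\mu_k$. From now on, $y$, $p$ and $g$ denote the modified quantities. We set

$$W_k=\max(M_k,\max y),\qquad r_k=(M_k-M_{k-1})_+ .$$

Since $M_k\le W_k\le\max(M_k,M_{k-1})$, we have $(W_k-W_{k-1})_+\le r_k$.

Arrange the vectors $g$ of strip $k$ by decreasing slope $p/d$, starting from height $m_{k-1}$. They form a concave chain that ends at height $m_k$. Let $A_k$ be the area under this chain. Define $\gamma(0)=0$ and, for $g\ne0$,

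$$\gamma(g)=\begin{cases}(p+d)/2&\text{if }p\le-d,\\[2pt] 0.13\,(d^2-p^2)/d&\text{if }|p|<d,\\[2pt] \dfrac p4-\dfrac{d^2}{2(p+d)}&\text{if }p\ge d.\end{cases}$$

**Lemma 3** *We have $A_k\ge N_k/2$ and*

$$A_k\ge\frac12\Big(N_k+\sum y^2\Big)+W_k\sum\gamma(g)+0.24\,r_km_{k-1}. \tag{5}$$

Proof — Write $M=M_k$ and

$$\Delta=2A_k-N_k-\sum y^2,\qquad q=p^2-d^2=(\alpha-y)(\beta-y),\qquad\kappa=a(M-a)-d^2 .$$

Since $d\le a\le M-d$, we have $\kappa\ge d(M-2d)\ge0$. At a site with $|p|<d$, we have $\alpha<y<\beta$ and $|q|\le d^2$, so that

$$y(M-y)\ge|q|,\qquad\kappa\ge|q|\,(M/d-2). \tag{6}$$

The chain lies above its chord. Hence $A_k\ge M(m_{k-1}+m_k)/2\ge N_k/2$, and

$$\Delta\ge\sum\big[y(M-y)+\kappa\big]. \tag{7}$$

*Case 1: $W_k=M$.* Here $y\le M-r_k$ at every site. For $0<\ell<M$, let $\theta(\ell)$ be the fraction of $[\alpha,\beta]$ lying above $\ell$, with $\theta(\ell)=\mathbf 1_{a>\ell}$ if $d=0$. Note that $\int_0^M\theta=a$.

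Because it is sorted by slope, the chain lies above the point with abscissa $\sum\theta d$ and height $\sum[(1-\theta)y+\theta a]\ge0$. As $\ell$ decreases, this abscissa increases at speed at least $1$. Integrating in $\ell$ gives $A_k\ge\sum[y(M-a)+a^2]$, that is,

$$\Delta\ge\sum\big[2y(M-y)+q\big].$$

We average this with (7) and use $r_km_{k-1}\le\sum y(M-y)$:

$$\Delta-0.48\,r_km_{k-1}\ge\sum\Big[1.02\,y(M-y)+\frac{\kappa+q}2\Big].$$

It remains to check that each bracket is at least $2M\gamma(g)$.

- If $p\le-d$, the bracket is nonnegative and $\gamma\le0$.
- If $|p|<d$, by (6) it is at least $|q|\,[0.52+(M/d-2)/2]\ge0.26M|q|/d$.
- If $p\ge d$, then $a\ge p$ and $M-y\ge p$, so $y(M-y)+a(M-a)\ge p(M-p)$. The bracket is thus at least $Mp/2-d^2$. This is at least $2M\gamma(g)$ because $M\ge p+d$.

*Case 2: $W_k>M$.* Now $r_k=0$, and no site has $p>d$. Let $G$ be the set of sites with $p<-d$, and let $F$ be the set of the other sites. Let $X_G$ and $X_F$ be the corresponding sums of $d$, and put $B=\sum_G(y-\beta)\ge W_k-M$.

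The chain lies above the two-segment path made of $\sum_Fg$ followed by $\sum_Gg$. This improves (7) by

$$X_G\sum_Fp-X_F\sum_Gp\ \ge\ -X_GX_F+X_F(X_G+B)\ \ge\ (W_k-M)X_F .$$

On $G$, we have $y(M-y)\ge-W_k(y-\beta)=2W_k\gamma(g)$. At a site of $F$ with $|p|<d$, (6) gives

$$y(M-y)+\kappa+(W_k-M)d\ge\frac{W_k|q|}{2d}\ge2W_k\gamma(g).$$

At the remaining sites of $F$, the left-hand side is nonnegative and $\gamma=0$. Summing over the sites gives (5). □

### 3.4 An isoperimetric inequality for marked paths

Consider a polygonal path in the half-plane $\{(X,m):m\ge0\}$ that starts and ends at height $0$. Assume that its edges $g=(d,p)$ satisfy $d\ge0$, and that the area $A$ under it is positive. Some edges are *marked*. An *entry* is a vertex where an unmarked edge is followed by a marked one.

**Lemma 4** *With $w=1.442$, every such path satisfies*

$$\sum|g|+\sum_{\text{marked}}\gamma(g)+0.24\sum_{\text{entries}}m\ \ge\ 2\sqrt{wA}. \tag{8}$$

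Proof — 1) *Test vectors.* Let $h(t)=\sqrt{1-t^2}$, so that $tp+h(t)d\le|g|$ for $|t|\le1$.

For marked edges, consider $f(p)=\sqrt{1+p^2}+\gamma(1,p)_+$. This function is convex, since its three pieces are convex and its derivative jumps upward at $p=\pm1$. For $-1/2\le t\le1.24$, put

$$\rho_+(t)=\inf_p\,[f(p)-tp],\qquad\rho_-(t)=\tfrac12+h(t-\tfrac12),\qquad\rho=\min(\rho_+,\rho_-).$$

The function $\rho$ is concave and positive. Using $\rho_-$ when $p\le-d$ and $\rho_+$ otherwise, we get

$$tp+\rho(t)d\le|g|+\gamma(g). \tag{9}$$

The graph of $\rho_+$ passes through $(f'(p),f(p)-pf'(p))$ with slope $-p$. Some of these points, rounded to four decimals, are as follows.

| $p$ | $-0.6$ | $-0.5$ | $0$ | $1^-$ | $1^+$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|
| $t$ | $-0.3585$ | $-0.3172$ | $0$ | $0.4471$ | $1.0821$ | $1.2000$ | $1.2299$ |
| $\rho_+$ | $1.0343$ | $1.0569$ | $1.13$ | $0.9671$ | $0.3321$ | $0.1694$ | $0.0975$ |

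The part $|p|\le1$ is symmetric about $t=0$. Between the points $1^-$ and $1^+$, we have $\rho_+(t)=\sqrt2-t$.

For $t\le-0.21$ we have $\rho_-'\ge1\ge\rho_+'$, and for larger $t$ we have $\rho_->1.13\ge\rho_+$. Also, $\rho_-(-0.35)=1.026\ldots$ and $\rho_-(-0.3172)=1.076\ldots$ The two graphs therefore cross exactly once, between these two abscissas.

2) *Areas.* Let $V(t)=\int_{-1/2}^t\rho$ and $T(t)=\int_t^1h$. On $|p|\le1$, a primitive of $(f-pf')f''$ is

$$P(p)=\frac12\Big(\frac p{1+p^2}+\arctan p\Big)-0.13\operatorname{arsinh}p-0.0338\Big(p+\frac{p^3}3\Big).$$

The integrals of $\rho$ are listed below. The four-decimal endpoints stand for the exact abscissas of the previous table.

| interval | method | integral |
|---|---|---|
| $[-0.5,-0.35]$ | circular arc | $0.1285\ldots$ |
| $[-0.35,-0.3172]$ | chord and maximum | in $[0.0341,0.0347]$ |
| $[-0.3172,0.4471]$ | $P(1)+P(0.5)$ | $0.8340\ldots$ |
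| $[0.4471,1.0821]$ | straight line | $0.4125\ldots$ |
| $[1.0821,1.2299]$ | two chords | $\ge0.0335$ |

In particular, $V(1.23)>w$, $V(1)<1.38$ and $V(0.35)>0.89$. We claim that

$$V(t)+T(t)\le w\ \text{ on }[-0.5,1],\qquad\varphi(t):=V(t+0.24)+T(t)\ge w\ \text{ on }[-0.74,1]. \tag{10}$$

On $[-0.5,-0.35]$, we have $V+T\le V(-0.35)+T(-0.5)<1.40$. On $[-0.35,1]$, we have $\rho\ge h$, so $V+T\le V(1)$. This proves the first claim.

For the second, we use $\varphi'(t)=\rho(t+0.24)-h(t)$.

- On $[-0.74,-0.715]$, we have $\varphi'\ge-0.2$. Since $\varphi(-0.74)=1.4507\ldots$, we get $\varphi>1.445$.
- On $[-0.715,0.11]$, $\varphi$ increases. Indeed, $\varphi'(-0.715)>0.72-0.70$. Up to $t=-0.59$, we have $\rho'(t+0.24)>1.6>h'(t)$. Afterwards, $\rho(t+0.24)\ge1$.
- On $[0.11,0.21]$, we have $\varphi\ge V(0.35)+T(0.21)>1.46$.
- On $[0.21,0.99]$, $\varphi$ decreases. Indeed, $\rho(t)\le f(1)-t$ on $[0.45,1.2]$, and $\rho(t)\le f(2)-2t$ on $[1.2,1.23]$. The four endpoints of these two segments lie in the unit disc centered at $(0.24,0)$.
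- On $[0.99,1]$, we have $\varphi\ge V(1.23)>w$.

3) *Transport.* For $s\in[0,1]$, define the decreasing, absolutely continuous functions $t_0$ and $t_1$ by

$$T(t_0(s))=ws,\qquad V(t_1(s))=w(1-s).$$

Then $t_0>-0.74$, and (10) gives $t_0\le t_1\le t_0+0.24$. Moreover, $h(t_0)|t_0'|=\rho(t_1)|t_1'|=w$.

At each point of the path, let $s$ be the fraction of the area already swept, so that $A\,ds=m\,dX$. Put $(t,z)=(t_0,h(t_0))$ on unmarked edges and $(t,z)=(t_1,\rho(t_1))$ on marked edges. By step 1 and an integration by parts,

$$\sum|g|+\sum_{\text{marked}}\gamma(g)\ \ge\ \int(t\,dm+z\,dX)=\int(-m\,dt+z\,dX).$$

The function $t$ jumps upward only at entries, and by at most $0.24$. Its downward jumps contribute nonnegative terms. The part without jumps is at least

$$\int_0^1\Big(m|t'|+\frac{zA}m\Big)ds\ge2\sqrt{wA}.$$

This proves (8). □

### 3.5 Proof of Theorem 1

By Lemma 2, we may assume that $\|u\|=1$ and $M_*\le0.71$. Since $K=2.41421\ldots$ and $R(u)\le1$, it is enough to prove that $L\ge2.4147$.

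Join the chains of Section 3.3 into one path, with length $L'$ and area $A\ge1/2$. Put $\mu=\sum_k\mu_k$, so that $L\ge L'+\sqrt2\mu$. Let

$$e=-\frac1{M_*}\sum_k\Big[W_k\sum_{\text{strip }k}\gamma(g)+0.24\,r_km_{k-1}\Big].$$

Summing (5) over $k$ gives

$$1-A\le M_*(e+\mu). \tag{11}$$

For $0<\ell<M_*$, mark the strips where $W_k>\ell$, and average (8) over $\ell$. Strip $k$ begins with an entry for a set of levels of length at most $r_k$. Hence

$$L'\ge e+2\sqrt{wA}. \tag{12}$$

Last, $-\gamma(g)\le(-p)_+/2$, and the total descent of the path is at most $L'/2$. Thus $e\le L/4$. We distinguish three cases.

1) If $A\ge0.928$, the classical isoperimetric inequality in a half-plane gives $L\ge\sqrt{2\pi A}\ge2.4147$.

2) If $0.56\le A\le0.928$, then (11) and (12) give

$$L\ge\frac{1-A}{0.71}+2\sqrt{wA}.$$

The right-hand side is concave in $A$ and exceeds $2.4149$ at both endpoints.

3) If $0.5\le A\le0.56$, we write $\sqrt2\mu+e=\sqrt2(e+\mu)-(\sqrt2-1)e$ and obtain

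$$\Big(1+\frac{\sqrt2-1}4\Big)L\ge\frac{\sqrt2\,(1-A)}{0.71}+2\sqrt{wA}.$$

The right-hand side is concave and exceeds $2.673$ at both endpoints, so $L>2.42$. □

## 4. STRUCTURES CREATED IN PURE NOISE

### 4.1 Local limits

Multiplying $u_0$, $\lambda$ and $\sigma$ by the same positive factor multiplies $\hat u$ by this factor. In the proofs, we can therefore take $\lambda=2$. Let $Q_r=\{-r,\dots,r\}^2$, and define the soft thresholding function

$$\operatorname{soft}_b(t)=\operatorname{sign}(t)\,(|t|-b)_+ .$$

**Lemma 5** *Let $\lambda=2$, $\sigma_j\to0$ and $r_j\to\infty$. Let $v_j$ be an image on a square containing $Q_{r_j}$, with norm at most $B$ on $Q_{r_j}$, and let $\hat u_j$ be the denoised image. Along a subsequence, $(v_j,\hat u_j)$ converges pointwise to a pair $(v,u)$ with*

$$\|u\|\le(B-S)_+ .$$

*Moreover, there is an absolute constant $\eta_0\in(0,1)$ such that $u=\operatorname{soft}_S(v)$ whenever $B\le S+\eta_0$.*

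Proof — By Lemma 1 and a diagonal extraction, we get limits $v$, $u$, $\zeta$ on $\mathbb Z^2$. They satisfy $\|v\|\le B$, $|\zeta|\le1$, $u=v+\operatorname{div}\zeta$ and $\zeta\cdot Du=|Du|$. In particular $|u-v|\le S$, and $u$ is bounded.

Consider the cutoff $\chi(x)=\big(1-\log(1+|x|)/\log r\big)_+$. As $r\to\infty$, it increases to $1$ and $\|D\chi\|\to0$. We have

$$D_i(\chi^2u)(x)=\chi(x)^2D_iu(x)+u(x+e_i)D_i(\chi^2)(x),$$

with $|D_i(\chi^2)(x)|\le2\chi(x+e_i)|D_i\chi(x)|+|D_i\chi(x)|^2$. Multiplying $u=v+\operatorname{div}\zeta$ by $\chi^2u$ and summing, we get

$$\|\chi u\|^2+\sum\chi^2|Du|\le\langle\chi v,\chi u\rangle+3\|\chi u\|\,\|D\chi\|+\|u\|_\infty\|D\chi\|^2 .$$

Thus $\|\chi u\|$ stays bounded, so $u\in\ell^2$. Letting $r\to\infty$ and applying Theorem 1 gives

$$S\|u\|+cR(u)\le TV(u)\le\langle v-u,u\rangle\le B\|u\|-\|u\|^2. \tag{13}$$

This proves the first claim.

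Now take $B=S+\eta_0$. If $u=0$, then $|v|\le S$ and we are done. Otherwise, let $x_0$ maximize $|u|$, and let $v'$ be the restriction of $v$ to the other pixels. By (13),

$$R(u)\le\frac{\eta_0}c\|u\|\qquad\text{and}\qquad S\|u\|\le|v(x_0)|\,\|u\|+BR(u).$$

Hence $|v(x_0)|\ge S-B\eta_0/c$, which forces $\|v'\|<c$ if $\eta_0$ is small enough. Using (13) again,

$$S|u(x_0)|+cR(u)\le(v-u)(x_0)\,u(x_0)+\|v'\|R(u).$$

Since $|v-u|\le S$, we conclude that $R(u)=0$ and $(v-u)(x_0)=S\operatorname{sign}u(x_0)$. At all other pixels, $u=0$ and $|v|\le S$. □

### 4.2 LSE versus MAP

From now on, $u_0$ is a centered Gaussian white noise with standard deviation $\tau$ on an $n\times n$ square. The statements cover both TV-LSE and TV-MAP ($\sigma=0$). The first one says that, at any contrast proportional to $\lambda$, the most likely structure is an isolated pixel.

**Theorem 2** *Consider a sequence of parameters with $\lambda/\tau\to\infty$ and $\sigma/\lambda\to0$, and pixels $x$ whose distance to the border tends to infinity. For every fixed $a>0$,*

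$$\frac{\tau^2}{\lambda^2}\log\mathbb P\big(|\hat u(x)|\ge a\lambda\big)\longrightarrow-\frac12\Big(a+1+\frac1{\sqrt2}\Big)^2 .$$

*Conditionally on this event, $\hat u(x+z)/\lambda\to0$ in probability for every fixed $z\in\mathbb Z^2\setminus\{0\}$.*

Proof — Take $\lambda=2$, so that $\tau\to0$ and $\sigma\to0$. For fixed $r$ and $B>0$, the chi-square tail gives

$$\mathbb P\big(\|u_0\|_{\ell^2(x+Q_r)}>B\big)=\exp\Big(-\frac{B^2+o(1)}{2\tau^2}\Big). \tag{14}$$

By Lemma 1, $|u_0(x)|\ge S+2a$ implies $|\hat u(x)|\ge2a$. This proves the lower bound.

Fix $\eta\ge0$ and $0<B<S+\sqrt{4a^2+\eta^2}$. There is an $r$ such that, far enough in the sequence,

$$|\hat u(x)|\ge2a\ \text{ and }\ |\hat u(x+z)|\ge\eta\quad\Longrightarrow\quad\|u_0\|_{\ell^2(x+Q_r)}>B .$$

Otherwise, a diagonal sequence of counterexamples would contradict Lemma 5. With $\eta=0$, (14) gives the upper bound. With $\eta>0$, it gives a strictly faster decay for the joint event, which proves the last statement. □

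We conclude with the behavior of the whole image. Let $\Omega'$ be the set of pixels at distance at least $\log n$ from the border, and put

$$\lambda_c=\frac{4\tau\sqrt{\log n}}{2+\sqrt2}.$$

The result below compares the two filters at equal $\lambda$. It does not contradict the pure noise experiment of [7], which compares them at equal method noise, with $\tau=10$, $\lambda=9.37$ for TV-MAP and $\lambda=40$ for TV-LSE. For $n=512$, for instance, $\lambda_c\simeq29$ lies between these two values. This is only indicative, since the value $\sigma=20$ used there is not small compared to $\lambda$.

**Theorem 3** *There is an absolute constant $\theta_0<1$ with the following property. Fix $\theta>\theta_0$, and let $n\to\infty$ with $\lambda=\theta\lambda_c$ and $\sigma/\lambda\to0$. Then, in probability,*

$$\frac1\lambda\max_{x\in\Omega'}\big|\hat u(x)-\operatorname{soft}_{S\lambda/2}(u_0(x))\big|\longrightarrow0. \tag{15}$$

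*(i) If $\theta\ge1$, then $\max_{\Omega'}|\hat u|/\lambda\to0$ in probability.*

*(ii) If $\theta<1$, fix $a$ with $0<a<\frac S2(\frac1\theta-1)$. With probability tending to $1$, the number of pixels of $\Omega'$ where $|\hat u|\ge a\lambda$ is*

$$n^{\,2-2\theta^2(1+2a/S)^2+o(1)},$$

*which tends to infinity. These pixels are isolated: for every fixed $r$, the maximum of $|\hat u|/\lambda$ over the other pixels within distance $r$ of any one of them tends to $0$ in probability.*

Proof — Let $B=S+\eta_0$ and $\theta_0=S/B$. With $\lambda=2$, we have $\tau=S/(2\theta\sqrt{\log n})$. For fixed $r$, the probability in (14) is

$$n^{-2\theta^2B^2/S^2+o(1)}=o(n^{-2}).$$

With probability tending to $1$, the noise therefore has norm at most $B$ on every translate of $Q_r$ contained in $\Omega$.

Fix $\eta>0$. By Lemma 5, arguing again by contradiction, there are $r$ and $\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$, if $x+Q_r\subset\Omega$, and if $u_0$ has norm at most $B$ on $x+Q_r$, then

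$$|\hat u(x)-\operatorname{soft}_S(u_0(x))|\le\eta .$$

This proves (15), and the same statement for all pixels within a fixed distance of $\Omega'$.

The pixels of $u_0$ are independent, and $\mathbb P(|u_0(x)|>b)=n^{-2\theta^2b^2/S^2+o(1)}$ for fixed $b>0$. Hence $\max_{\Omega'}|u_0|\to S/\theta$ in probability, which gives (i). Binomial concentration, applied with $b=S+2a\pm\eta$ and $\eta$ arbitrarily small, gives the count in (ii).

Last, $B<\sqrt2\,S$. With probability tending to $1$, no translate of $Q_r$ therefore contains two pixels where $|u_0|>S$. Together with (15), this shows that the surviving pixels are isolated. □

## REFERENCES

[1] H. J. Brascamp, E. H. Lieb, "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *J. Functional Analysis* 22(4), pp. 366–389, 1976.

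[2] L. Condat, "Discrete total variation: new definition and minimization", *SIAM J. Imaging Sciences* 10(3), pp. 1258–1290, 2017.

[3] A. S. Dalalyan, E. Grappin, Q. Paris, "On the exponentially weighted aggregate with the Laplace prior", arXiv:1611.08483, 2016.

[4] J. Darbon, G. P. Langlois, "On Bayesian posterior mean estimators in imaging sciences and Hamilton-Jacobi partial differential equations", arXiv:2003.05572, 2020.

[5] J.-C. Hütter, P. Rigollet, "Optimal rates for total variation denoising", arXiv:1603.09388, 2016.

[6] H. Knothe, "Contributions to the theory of convex bodies", *Michigan Math. J.* 4, pp. 39–52, 1957.

[7] C. Louchet, L. Moisan, "Total variation denoising using posterior expectation", *Proceedings of EUSIPCO*, 2008.

[8] C. Louchet, L. Moisan, "Posterior expectation of the total variation model: properties and experiments", *SIAM J. Imaging Sciences* 6(4), pp. 2640–2684, 2013.

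[9] E. Lutwak, D. Yang, G. Zhang, "Optimal Sobolev norms and the $L^p$ Minkowski problem", *Int. Math. Research Notices*, 2006.

[10] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, American Mathematical Society, 2001.

[11] V. Milman, G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, with an appendix by M. Gromov, Springer, 1986.

[12] D. Needell, R. Ward, "Stable image reconstruction using total variation minimization", arXiv:1202.6429, 2012.

[13] L. Rudin, S. Osher, E. Fatemi, "Nonlinear total variation based noise removal algorithms", *Physica D* 60, pp. 259–268, 1992.

[14] T. Zhang, "Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising", arXiv:2611.40270, 2026.
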